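\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rd}{\mathrm d}
\newcommand{\KL}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cH}{\mathcal H}
\newcommand{\sG}{\mathsf G}
\newcommand{\sT}{\mathsf T}
\newcommand{\one}{\mathbf 1}

\title{How Much Nesterov Acceleration Survives\\ Nonconvexity and a Cold Start?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma et al.\ analyzed underdamped Langevin sampling, from a Gaussian start, for targets that satisfy a log-Sobolev inequality and have a Lipschitz gradient and a Frobenius-Lipschitz Hessian. Let $\kappa$ and $\kappa_H$ be the two associated condition numbers. Under the same assumptions, and without convexity, we reach KL divergence $\epsilon$ with
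$\tO\big((1+\kappa_H^{1/3}+\kappa_H^{1/4}d^{1/8})(\sqrt\kappa+\kappa_H^{1/2}d^{1/4})\big)$
gradient queries. The dependence on $1/\epsilon$ is polylogarithmic. The best general bounds under a log-Sobolev inequality are linear in $\kappa$. The term $\sqrt\kappa\,\kappa_H^{1/4}d^{1/8}$ is the price of the cold start, and we prove that every randomized algorithm must pay it in high dimension. This determines the query complexity up to logarithms when $d\ge\kappa^2$ and $1\lesssim\kappa_H^2d\le\kappa^2$.
\end{abstract}

\section{Introduction}

Much of the nonasymptotic theory of sampling has been modeled on optimization. The KL divergence serves as the objective, Langevin dynamics as gradient descent, and the log-Sobolev inequality as the Polyak--\L ojasiewicz condition. Ma, Chatterji, Cheng, Flammarion, Bartlett and Jordan~\cite{Ma} added momentum to this picture. Their targets have log-Sobolev constant $\rho$, an $L_G$-Lipschitz gradient and an $L_H$-Lipschitz Hessian. Write $\kappa=L_G/\rho$ and $\kappa_H=L_H/\rho^{3/2}$. In units where $L_G=1$, their main theorem gives KL divergence $\epsilon$ after $\tO((\kappa^2+\kappa_H\sqrt\kappa)\sqrt{d/\epsilon})$ steps from a Gaussian start.

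The dependence on $d$ and $\epsilon$ has since been greatly reduced, even without the Hessian assumption~\cite{Zhang23,AC,Fan,Cloud}. Building on~\cite{OpenAI}, Guo et al.~\cite{Guo} obtain total variation error $\epsilon$ with $\kappa\,(d+\kappa+1/\epsilon)^{o(1)}$ queries. All of these bounds are at least linear in $\kappa$, and Zhou and Suzuki~\cite{ZS} show that this is necessary if only the gradient is assumed Lipschitz. Square-root rates have been proved under curvature assumptions. In continuous time they require a convex potential or a good global lower bound on the Hessian~\cite{CLW,Lu,LiLu}. The accelerated algorithms of~\cite{BPS,CCRZ} require convexity. The closest to ours is that of Chen, Chewi, Rakhlin and Zhang~\cite{CCRZ}, who also use a Frobenius-Lipschitz Hessian.

In nonconvex optimization, a Lipschitz Hessian is exactly what makes momentum useful. It lowers the cost of finding a stationary point from $\epsilon^{-2}$ to $\epsilon^{-7/4}$~\cite{Carmon,Jin}, which is optimal~\cite{Zhou,ZhangLB}. Does the same happen for sampling in the setting of~\cite{Ma}, where the chain starts far from equilibrium? If so, what is the optimal rate?

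We show that it does. Underdamped Langevin dynamics with low friction, suitably discretized, has complexity
\[
\tO\Big(\big(1+\kappa_H^{1/3}+\kappa_H^{1/4}d^{1/8}\big)\big(\sqrt\kappa+\kappa_H^{1/2}d^{1/4}\big)\Big)
\]
(Theorem~\ref{thm:main}). We also show that the term $\sqrt\kappa\,\kappa_H^{1/4}d^{1/8}$ cannot be removed (Theorem~\ref{thm:lower}). For example, take $\kappa_H$ to be a large constant, $d=\kappa^2$, and constant accuracy. The bound of~\cite{Ma} is then $\kappa^3$ and that of~\cite{Guo} is $\kappa^{1+o(1)}$, while the true complexity is $\widetilde\Theta(\kappa^{3/4})$.

The difficulty is that a cold chain crosses regions of exponentially small probability, where the Hessian can be very negative. We prove that the dynamics contracts whenever the Hessian \emph{along the path} is nearly constant and not too negative. Every other stretch of the path uses up part of a budget fixed by the initial divergence. This is a sampling version of the dichotomy behind~\cite{Carmon,Jin}. Our integrator and its rejection step are taken from~\cite{CCRZ,FORS}. The contributions here are the nonconvex analysis and the lower bound.

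\section{Preliminaries}

\subsection{Problem setting}

The target is $p^*\propto e^{-U}$ on $\R^d$, with Hessian $H=\nabla^2U$. An algorithm may query $\nabla U$, and it computes in exact arithmetic. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We assume the following, with known constants.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\Ent_{p^*}(u^2)\le\frac2\rho\int|\nabla u|^2\rd p^*$ for all smooth $u$.
\item\label{A2} $\|H(\theta)\|\le L_G$ and $\|H(\theta)-H(\vartheta)\|_F\le L_H|\theta-\vartheta|$ for all $\theta,\vartheta$.
\item\label{A3} For some $\Delta\ge d$, we have $|\nabla U(0)|^2\le L_G\Delta$ and $\ln\int e^{U(0)-U}+\frac d2\ln\frac{L_G}{2\pi}\le\Delta$.
\end{enumerate}
The first two assumptions are those of~\cite{Ma}. Their third assumption requires $\nabla U(0)=0$ and implies ours with $\Delta=\max\{d,\widetilde{C_N}d+C_M\}$, in their notation. As they do, we took $\Delta=\tO(d)$ in the informal statements above. Put
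\[
s=\max\{1,\kappa_H^2\Delta\}.
\]

\subsection{Parameters and conventions}

Except in the lower bound, we rescale so that $\rho=1$ and $L_G=\kappa\ge1$. The Hessian is then $M$-Lipschitz with $M=\sqrt{s/\Delta}$. For $\epsilon\in(0,1]$ let $\Lambda=(2+\kappa+s+\Delta)/\epsilon$ and $\ell=\lceil C_0\ln\Lambda\rceil$, where $C_0$ is a large absolute constant. Set
\[
K=\big\lceil\ell^4(M^{2/3}+s^{1/4})\big\rceil,\qquad \gamma=\sqrt K,\qquad \tau=\ell/\gamma,\qquad D=K^3/M^2,\qquad V=\ell\sqrt\Delta .
\]
The step size $h$ is the largest number at most $\ell^{-2}/(\sqrt\kappa+s^{1/4}+\gamma)$ for which $1/(\gamma h)$ is an integer. These choices give
\begin{equation}\label{eq:par}
D\ge\ell^{12},\qquad KD\ge\ell^{16}\Delta,\qquad h^4V^2M^2\le\ell^{-6},\qquad MhV\le K/\ell^5 .
\end{equation}
The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. A quantity is \emph{negligible} if it is at most $(\ell\Lambda)^Ce^{-c\ell}$. In the analysis we take $U$ to be smooth and the integrator to be simulated exactly. Appendix~\ref{app:impl} removes both simplifications.

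\subsection{Three facts about entropy}

For probability measures $P,Q$ and any constant $a$,
\begin{align}
\E_QF&\le\KL QP+\ln\E_Pe^F,\label{eq:dv}\\
\Ent_P(u^2)&\le\Ent_P((u-a)^2)+2\E_P(u-a)^2,\label{eq:roth}\\
\Ent_P(u^2)&\ge\E_Pu^2\cdot\ln\big(\E_Pu^2/(\E_P|u|)^2\big).\label{eq:nash}
\end{align}
These are the Gibbs variational inequality, Rothaus' lemma, and a consequence of Jensen's inequality; see~\cite{BGL}.

\section{Underdamped Langevin Dynamics with Low Friction}

\subsection{The analogy with optimization}

This paragraph is motivation only. Accelerated methods need about $L_G^{1/2}L_H^{1/4}\Delta/g^{7/4}$ steps to find a gradient of norm $g$ when the initial gap is $\Delta$. Under a Polyak--\L ojasiewicz condition, reaching $g^2\asymp\rho\Delta$ halves the gap. The cost is $\sqrt\kappa\,s^{1/8}$. Such methods treat the objective as if its Hessian were at least $-K$, and they make rapid progress wherever this is wrong.

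\subsection{A continuous perspective}

Write $x=(\theta,r)$ and consider
\begin{equation}\label{eq:uld}
\rd\theta_t=r_t\,\rd t,\qquad \rd r_t=-\nabla U(\theta_t)\,\rd t-\gamma r_t\,\rd t+\sqrt{2\gamma}\,\rd B_t .
\end{equation}
Let $\Pi=p^*\otimes\mathcal N(0,I)$ be the invariant law, $P_t$ the semigroup, and $\PP$ the stationary path law.

We first define the budget. Let $H'(\theta)[r]$ be the derivative of $H$ in direction $r$. The matrix $\Psi_\beta=e^{-\beta H}/\|e^{-\beta H}\|_F$ selects the bottom of the spectrum of $H$. With $\beta$ ranging over the powers of two in $[\ell^2/\kappa,2\ell^2]$, put
\[
w(x)=\max_\beta\max\Big\{\frac{\|H'(\theta)[r]\|}M,\ |\Psi_\beta(\theta)r|,\ \frac{\|\nabla_\theta(\Psi_\beta(\theta)r)\|_F}{\beta M}\Big\},\qquad W_{[a,b]}=\gamma\int_a^bw(x_t)^2\rd t .
\]
Also put $v(x)=\max\{|r|,|\nabla U(\theta)|/\sqrt\kappa\}$. On any path with $\dot\theta=r$, Cauchy--Schwarz gives
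\begin{equation}\label{eq:osc}
\|H(\theta_t)-H(\theta_0)\|^2\le M^2t\,W_{[0,t]}/\gamma .
\end{equation}

\begin{lemma}\label{lem:budget}
We have $w(x)\le|r|$. For $t\ge0$ and nonnegative $f,g\in L^2(\Pi)$,
\begin{equation}\label{eq:fk}
\E_\PP\big[f(x_0)e^{W_{[0,t]}/16}g(x_t)\big]\le e^{\ell\gamma t}\|f\|_2\|g\|_2 .
\end{equation}
Moreover, $\PP(\sup_{t\le h}v(x_t)\ge V)\le e^{-c\ell^2\Delta}$.
\end{lemma}

We divide time into \emph{blocks} of length $\tau$. Let $\lambda(\theta)=\max\{0,-\lambda_{\min}(H(\theta))\}$. For the block starting at time $0$, define
\[
O=\max\Big\{\lambda(\theta_0),\ \sup_{t\le1/\gamma}\|H(\theta_t)-H(\theta_0)\|\Big\},\qquad \chi=\min\{1,(2-O/K)_+\},\qquad \sG f(x)=\E_x[\chi^2f(x_\tau)].
\]
A block is \emph{regular} if $O\le K$, in which case $\chi=1$. The next two propositions describe the dynamics far from equilibrium and closer to it.

\begin{proposition}\label{prop:cold}
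If $\ell K\le E\le KD$ and $\Pi(S)\le e^{-E}$, then $\|\one_S\sG f\|_2\le e^{-cE/K}\|f\|_2$ for all $f\in L^2(\Pi)$.
\end{proposition}

\begin{proposition}\label{prop:warm}
Start~\eqref{eq:uld} from a law $\mu\le e^{5\ell K}\Pi$. After $\ell^3K$ blocks, the KL divergence to $\Pi$ is negligible.
\end{proposition}

These three statements are proved in Appendix~\ref{app:cont}.

\subsection{Discretization by local linearization}

On $[kh,(k+1)h]$ we replace the force by its linearization:
\begin{equation}\label{eq:scheme}
\rd\theta_t=r_t\,\rd t,\qquad \rd r_t=-\big[\nabla U(\theta_{kh})+H(\theta_{kh})(\theta_t-\theta_{kh})\big]\rd t-\gamma r_t\,\rd t+\sqrt{2\gamma}\,\rd B_t .
\end{equation}
The normalized error in the force, and its time derivative, are
\[
b_t=\frac{\nabla U(\theta_t)-\nabla U(\theta_{kh})-H(\theta_{kh})(\theta_t-\theta_{kh})}{\sqrt{2\gamma}},\qquad \dot b_t=\frac{(H(\theta_t)-H(\theta_{kh}))r_t}{\sqrt{2\gamma}} .
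\]
A \emph{corrected step} \cite[Section~4.1]{CCRZ}, written on $[0,h]$, is the following rejection procedure. Propose a path of~\eqref{eq:scheme}. Draw $J\sim\mathrm{Poisson}(2)$ and independent uniform times $t_1,\dots,t_J\in[0,h]$. Accept the endpoint with probability
\[
\prod_{j\le J}\frac{1+\mathrm{clip}_{[-1,1]}(Y_{t_j})}2,\qquad Y_t=-h\langle\dot b_t,B_h-B_t\rangle-\frac h2|b_t|^2 ,
\]
and otherwise try again. To bound the cost, reject if $J>\ell$, and stay in place after $\ell$ rejections.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}[nosep]
\item Draw $\theta_0\sim\mathcal N(0,I/(2\kappa))$ and $r_0\sim\mathcal N(0,I)$.
\item If $\Delta\ge2\ell K$, run~\eqref{eq:scheme} for $\ell^2K$ blocks.
\item Run corrected steps for $\ell^3K$ blocks.
\item Add $\mathcal N(0,e^{-2\ell}I)$ noise to $\theta$, project onto $\{|\theta|\le V\}$, add fresh noise of the same law, and return the result.
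\end{enumerate}

\section{Convergence of the Algorithm}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, and let $\epsilon\in(0,1]$ and $s=\max\{1,\kappa_H^2\Delta\}$. Algorithm~1, implemented as in Appendix~\ref{app:impl}, returns a sample whose law $p$ satisfies $\KL p{p^*}\le\epsilon$. On every run it makes at most
\[
C\,\big(\kappa_H^{1/3}+s^{1/8}\big)\big(\sqrt\kappa+s^{1/4}\big)\,\ell^{13}
\]
gradient queries, where $\ell=\mathcal O(\ln((2+\kappa+s+\Delta)/\epsilon))$.
\end{theorem}

The bound is always $\tO(\sqrt\kappa\,s^{5/12})$, so up to logarithms it is below that of~\cite{Ma} for all values of the parameters. For $\kappa_H\le\Delta^{3/2}$ it reads $\tO(\sqrt\kappa\,s^{1/8}+s^{3/8})$. This is polynomially smaller than the bound of~\cite{Guo} whenever $s\le\kappa^{8/3-c}$ and $\Delta$ is polynomial in $\kappa$.

The proof has three parts. We show that negative curvature spends the budget, we control the discretization, and we combine the two phases of the algorithm.

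\subsection{Negative curvature}

\begin{lemma}\label{lem:escape}
Start from a point $x_0$ with $\lambda(\theta_0)\ge K$.
\begin{enumerate}[label=(\alph*),nosep]
\item For the diffusion~\eqref{eq:uld}, $\E W_{[0,\tau]}\ge cD/\ell^7$.
\item For the scheme~\eqref{eq:scheme}, suppose that $\sup_{t\le\tau}|r_t|>V$ has probability at most $e^{-\ell/2}$. Then
$\E\,\gamma\int_0^\tau w(x_t)^2\one\{|r_t|\le V\}\rd t\ge cD/\ell^7$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:escape}, shows that the noise is amplified along the unstable directions until either the Hessian changes or the momentum becomes atypical.

\subsection{Discretization error}

By~\eqref{eq:osc} and~\eqref{eq:par}, whenever $t\in[kh,(k+1)h]$ and $|r_t|\le V$,
\begin{equation}\label{eq:err}
h^3|\dot b_t|^2\le W_{[kh,t]}/(\ell^6K).
\end{equation}
Far from equilibrium, the scheme need not be close to the diffusion in total variation. It is enough that their log-likelihood ratio is small compared with the current divergence.

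\begin{proposition}\label{prop:stage}
Let $4\ell K\le E\le2\Delta$, and let $\mu\le e^E\Pi$ have mass at most one. Run~\eqref{eq:scheme} from $\mu$ for $n=\ell K$ blocks. The resulting measure is at most $e^{3E/4}\Pi$ plus a measure of negligible mass.
\end{proposition}

\begin{proof}
Let $T=n\tau$. Let $\QQ$ and $\PP_\mu\le e^E\PP$ be the path measures of~\eqref{eq:scheme} and~\eqref{eq:uld} started from $\mu$.

\emph{Likelihood ratio.} Let $\sigma$ be the first time at which $v(x_t)\ge V$, capped at $T$. On paths stopped at $\sigma$, Girsanov's theorem gives $\ln(\rd\QQ/\rd\PP_\mu)=\int_0^\sigma\langle b,\rd B\rangle+\frac12\int_0^\sigma|b|^2$. Outside an event of $\QQ$-measure $e^{-\ell}$, the stochastic integral is at most $\ell+\frac12\int_0^\sigma|b|^2$. There,~\eqref{eq:err} gives
\[
\ln(\rd\QQ/\rd\PP_\mu)\le\ell+W_{[0,\sigma]}/\ell^6 .
\]
We have $\ell\gamma T=\ell^3K\le\ell^2E$. By~\eqref{eq:fk}, the part of this event on which $W_{[0,\sigma]}>y$ therefore has $\QQ$-measure at most $\exp(E+\ell+\ell^2E-y/32)$. This is below $e^{-\ell}$ for $y=C\ell^2E$. On what remains, $\rd\QQ/\rd\PP_\mu\le e^{E/16}$, so $\{\sigma<T\}$ has measure at most $e^{2E}(T/h)e^{-c\ell^2\Delta}\le e^{-\ell}$. Thus, outside an event of measure $3e^{-\ell}$,
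\begin{equation}\label{eq:good}
\sup_{t\le T}v(x_t)\le V,\qquad W_{[0,T]}\le C\ell^2\Delta,\qquad \rd\QQ/\rd\PP_\mu\le e^{E/16}.
\end{equation}

\emph{Most blocks are regular.} By~\eqref{eq:osc}, a block whose oscillation term in $O$ exceeds $K$ contributes at least $D$ to $W_{[0,T]}$. There are at most $C\ell^2\Delta/D$ such blocks.

Next let $Z_k\in[0,\ell^3\Delta]$ be the integral in Lemma~\ref{lem:escape}(b) for block $k$, and let $\bar Z_k$ be its conditional mean at the start of that block. By Markov's inequality, the probability hypothesis of the lemma holds at the start of every block, outside an event of measure $3ne^{-\ell/2}$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le k}(\bar Z_j/2-Z_j)/(\ell^3\Delta)\big)$ is a supermartingale. Hence $\sum_k\bar Z_k\le2W_{[0,T]}+2\ell^4\Delta$ outside an event of measure $e^{-\ell}$. So at most $C\ell^{11}\Delta/D$ blocks start with $\lambda\ge K$. By~\eqref{eq:par}, at least $n/2$ blocks are regular, outside a negligible event.

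\emph{Leaving the set of high density.} Let $S$ be the set on which $\rd(\mu P_{k\tau})/\rd\Pi>e^{E/2}$ for some $k<n$. Then $\Pi(S)\le ne^{-E/2}\le e^{-E/4}$. Sum over the possible positions of the regular blocks. Apply Proposition~\ref{prop:cold} to those blocks, and $\|P_\tau\|_{2\to2}\le1$ to the others. This gives
\[
\PP\big(x_{k\tau}\in S\text{ for all }k<n,\text{ and at least }n/2\text{ blocks are regular}\big)\le2^ne^{-cnE/K}\le e^{E-c\ell E}.
\]
This remains negligible after multiplication by $e^{E+E/16}$. So, up to negligible $\QQ$-measure, the path satisfies~\eqref{eq:good} and has $x_{k\tau}\notin S$ for some $k<n$. By the Markov property and the invariance of $\Pi$, we have $\PP_\mu(x_{k\tau}\notin S,\ x_T\in\cdot)\le e^{E/2}\Pi$. These paths therefore contribute at most $ne^{E/16+E/2}\Pi\le e^{3E/4}\Pi$.
\end{proof}

In the second phase, the corrected steps reproduce the diffusion. Appendix~\ref{app:fors} proves the following.

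\begin{lemma}\label{lem:fors}
Let $x\sim\mu$, where $\mu\le2e^{\min\{2\Delta,4\ell K\}}\Pi$. The expected total variation distance between a corrected step from $x$ and $P_h(x,\cdot)$ is negligible.
\end{lemma}

\subsection{Overall convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \ref{A2} and \ref{A3}, the log-density of the initial law with respect to $\Pi$ is at most
\[
\Delta+\tfrac d2\ln2+|\nabla U(0)||\theta|-\tfrac\kappa2|\theta|^2\le2\Delta .
\]
Step~2, if executed, consists of $\ell$ applications of Proposition~\ref{prop:stage}. Each replaces $E$ by $\max\{3E/4,4\ell K\}$. In either case, the law entering Step~3 is within negligible total variation of a law $\mu$ as in Lemma~\ref{lem:fors}. Every $\mu P_{kh}$ obeys the same density bound. Replacing corrected steps by exact ones, one at a time, therefore causes a negligible error. By Proposition~\ref{prop:warm} and Pinsker's inequality, the law of $\theta$ after Step~3 is within negligible total variation of $p^*$.

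Step~4 turns this into a KL bound. Let $\mathcal N=\mathcal N(0,e^{-2\ell}I)$. Convolution increases differential entropy, so for every law $q$,
\begin{equation}\label{eq:conv}
\KL{q*\mathcal N}{p^*}\le\KL q{p^*}+\kappa de^{-2\ell}/2 .
\end{equation}
In particular, $p^*\ast\mathcal N$ is negligibly far from $p^*$. Talagrand's inequality, applied to the initial law, gives $\E_{p^*}|\theta|\le3\sqrt\Delta$. Gaussian concentration under~\ref{A1} then shows that $p^*(|\theta|>V)$ is negligible. The law after the projection can thus be written as $(1-a)q_1+aq_2$, where $a$ is negligible, $(1-a)q_1\le p^*$, and $q_2$ is supported in $\{|\theta|\le V\}$. For $|\theta|\le V$, \ref{A2} and \ref{A3} give $\KL{\delta_\theta*\mathcal N}{p^*}\le(\ell\Lambda)^C$. By convexity and~\eqref{eq:conv},
\[
\KL p{p^*}\le-\ln(1-a)+\kappa de^{-2\ell}+a(\ell\Lambda)^C ,
\]
which is at most $\epsilon$ for $C_0$ large.

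The number of steps is at most $2\ell^3K\tau/h=2\ell^4\gamma/h\le C\ell^{10}(\kappa_H^{1/3}+s^{1/8})(\sqrt\kappa+s^{1/4})$. Each uses $\mathcal O(\ell^3)$ queries by Appendix~\ref{app:impl}.
\end{proof}

\section{A Lower Bound for Cold Starts}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$ and $\Delta=Cd\ln\kappa$, and suppose that
\[
n=\Big\lfloor c\min\Big\{\kappa,\ (\kappa_H^2d)^{1/4},\ \frac{\sqrt{d/\kappa}}{\ln^2\kappa}\Big\}\Big\rfloor\ge1 .
\]
Consider a randomized algorithm that queries $U$ and $\nabla U$ at arbitrary points. If it achieves total variation error $1/2$ for every target satisfying \ref{A1}--\ref{A3} with parameters $(\kappa,\kappa_H,\Delta)$, then it makes at least $c\sqrt{\kappa n}$ queries in the worst case. If $\kappa_H\ge C$ and $d$ is even, this remains true for the subclass with $\nabla U(0)=0$.
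\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Pinsker's inequality, it also applies to KL error $1/2$. For large $\kappa$, $d\ge\kappa^2$ and $C\le\kappa_H^2d\le\kappa^2$, the two theorems show that the complexity is
\[
\widetilde\Theta\big(\sqrt\kappa\,\kappa_H^{1/4}d^{1/8}\big)=\widetilde\Theta\big(L_G^{1/2}L_H^{1/4}d^{1/8}\rho^{-7/8}\big).
\]
The same matching holds in the example of the introduction, and there it holds under the exact assumptions of~\cite{Ma}. At the other extreme, if $\kappa_H^2d\ge\kappa^4$ and $d\ge\kappa^3\ln^4\kappa$, the lower bound is $\Omega(\kappa)$ and no acceleration is possible.

\section{Discussion}

The Hessian assumption in~\cite{Ma} was introduced for the sake of a Lyapunov functional. It turns out to buy a square-root dependence on $\kappa$ without convexity. From a cold start this comes with an unavoidable factor $(\kappa_H^2\Delta)^{1/8}$, as in nonconvex optimization.

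Some gaps remain. Theorem~\ref{thm:main} concerns a different integrator and friction from those of~\cite{Ma}, and we have not optimized its logarithmic factor. Theorem~\ref{thm:lower} does not match the term $s^{1/4}$, which comes from the step size, or the term $\kappa_H^{1/3}$. In particular, we do not determine the complexity for $\kappa^2\ll s\ll\kappa^4$.

\appendix

\section{Implementation with Gradient Queries}\label{app:impl}

\emph{The linear equation.} We use Picard iteration, as in~\cite{CCRZ}. Consider one step, and let $H_0=H(\theta_0)$. Let $k(t)=(1-e^{-\gamma t})/\gamma$, and let $\mathcal K$ be convolution with $k$ on $[0,h]$. The solution of~\eqref{eq:scheme} is
\[
\theta_t-\theta_0=\sum_{j\ge0}(-H_0)^j(\mathcal K^jz)_t,\qquad z_t=k(t)r_0-\nabla U(\theta_0)\int_0^tk+\sqrt{2\gamma}\int_0^tk(t-u)\,\rd B_u .
\]
Truncate the sum at $j=\ell$. The truncated path solves~\eqref{eq:scheme} with an additional adapted force of norm at most $\kappa(\kappa h^2)^\ell\sup_t|z_t|$. If $v(x_0)\le V$, Girsanov's theorem shows that its law is within negligible total variation of the exact path law. By~\eqref{eq:good} and Lemmas~\ref{lem:budget} and~\ref{lem:fors}, all iterates of the exactly simulated algorithm satisfy $v\le V$ outside a negligible event. So truncation has negligible total effect.

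One attempt needs $\theta_t$, $r_t$ and $\int_t^h\theta_u\rd u$ at no more than $\ell+1$ times. The increment $B_h-B_t$ is computed from these through~\eqref{eq:scheme}. Each of these vectors is a polynomial of degree $\ell$ in $H_0$ whose vector coefficients are jointly Gaussian with explicit scalar covariances. Horner's rule gives $\mathcal O(\ell^2)$ gradients and Hessian-vector products per attempt, hence $\mathcal O(\ell^3)$ per step.

\emph{Finite differences and smoothness.} Run the algorithm with $(\rho/2,2\Delta)$ in place of $(\rho,\Delta)$, which changes only constants. The smooth potential $U_\varsigma=U*\mathcal N(0,\varsigma^2I)$ satisfies~\ref{A2} and $|U_\varsigma-U|\le L_Gd\varsigma^2/2$. By the Holley--Stroock perturbation lemma, it satisfies \ref{A1}--\ref{A3} with the relaxed constants when $\varsigma$ is small.

For a unit vector $e$, replace $H(\theta)e$ by $(\nabla U(\theta+\varsigma e)-\nabla U(\theta))/\varsigma$. The gradient oracle of $U$ then gives the gradients and Hessian-vector products of $U_\varsigma$ up to errors that vanish uniformly as $\varsigma\to0$. The algorithm performs a bounded number of locally Lipschitz operations and comparisons with independent uniform variables. The Lipschitz constants, and the sizes of all intermediate quantities, are bounded in terms of the parameters and the random seed. Hence the implemented run and the run on $U_\varsigma$, with the same seed, approach each other in probability as $\varsigma\to0$, uniformly over the class.

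Choose $\varsigma$, depending only on the parameters, so that $|U_\varsigma-U|\le e^{-\ell}$ and the two runs end Step~3 within distance $e^{-2\ell}$ with probability $1-e^{-\ell}$. The first noise addition in Step~4 turns this into a negligible total variation error, which is all that the proof of Theorem~\ref{thm:main} uses. The choice of $\varsigma$ does not affect the number of queries.

\section{Convergence of the Continuous Process}\label{app:cont}

\subsection{Proof of Lemma~\ref{lem:budget}}

By the symmetry of third derivatives, $\sum_k|H'[e_k]a|^2=\|H'[a]\|_F^2$. Hence $\sum_kH'[e_k]^2\preceq M^2I$. The matrix Gaussian series inequality~\cite{Tropp} then gives $\E\|H'[r]\|\le M\sqrt{2\ln2d}$ for $r\sim\mathcal N(0,I)$.

Regard $\Psi_\beta$ as a function of $H$. In an eigenbasis of $H$, the derivative of $e^{-\beta H}$ in a symmetric direction $X$ has entries $-\beta X_{ij}$ times the logarithmic mean of the $i$th and $j$th eigenvalues of $e^{-\beta H}$. The logarithmic mean is at most the quadratic mean, and normalization contributes an orthogonal projection. Therefore
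\begin{equation}\label{eq:psi}
\|\mathrm D\Psi_\beta[X]\|_F\le\beta\|\Psi_\beta X\|_F\le\beta\|X\|,\qquad \sum_k\|\partial_{\theta_k}\Psi_\beta\|_F^2\le\beta^2M^2 .
\end{equation}
So each of the at most $\ell$ terms defining $w$ is a seminorm of $r$ that is bounded by $|r|$ and has Gaussian mean at most $\sqrt{2\ln2d}$. Gaussian concentration gives $\E_re^{w^2/8}\le e^\ell$ for every $\theta$. By~\eqref{eq:dv} and the Gaussian log-Sobolev inequality in $r$,
\[
\frac\gamma{16}\int w^2u^2\rd\Pi-\gamma\int|\nabla_ru|^2\rd\Pi\le\frac{\gamma\ell}2\int u^2\rd\Pi .
\]
The left side is the quadratic form of the generator of~\eqref{eq:uld} plus the potential $\gamma w^2/16$. The associated Feynman--Kac semigroup thus has $L^2$ norm at most $e^{\gamma\ell t/2}$ (see~\cite{Wu}; truncate $w$ and pass to the limit). This proves~\eqref{eq:fk}.

Integrating $e^{-U(\theta-a)}\ge e^{-U(\theta)+\langle a,\nabla U(\theta)\rangle-\kappa|a|^2/2}$ gives $\E_{p^*}e^{\langle a,\nabla U\rangle}\le e^{\kappa|a|^2/2}$. Averaging over a Gaussian $a$ gives $\E_{p^*}e^{|\nabla U|^2/(4\kappa)}\le2^{d/2}$. Since $\kappa h^2$ and $\gamma h$ are small,~\eqref{eq:uld} implies $\sup_{t\le h}v(x_t)\le C(v(x_0)+\sup_{t\le h}|B_t|/\sqrt h)$. The last claim follows because $V^2=\ell^2\Delta\ge\ell^2d$.\qed

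\subsection{Isoperimetry in the local metric}

In the rest of this appendix we use the coordinates $y=(\gamma\theta,r)$, and unmarked integrals are with respect to $\Pi\propto e^{-\cH}$. In these coordinates $\nabla^2\cH=\mathrm{diag}(H/K,I)$ is $D^{-1/2}$-Lipschitz. Assumption~\ref{A1} and~\eqref{eq:nash} give
\begin{equation}\label{eq:N}
2K\int|\nabla u|^2\ge\int u^2\cdot\ln\frac{\int u^2}{(\int|u|)^2}.
\end{equation}
On $\mathcal R=\{\lambda(\theta)<3K\}$ define the norm $\|\delta\|_y^2=\langle\delta,(\nabla^2\cH(y)+4I)\delta\rangle\ge|\delta|^2$, with dual norm $\|\cdot\|_{y,*}$. Put $\mathcal I(u)=\int_{\mathcal R}\|\nabla u(y)\|_{y,*}^2$. For $y\in\mathcal R$, $|\delta|^2\le D$ and $t\in[0,1]$,
\begin{equation}\label{eq:taylor}
\partial_t^2\,\cH(y+t\delta)\ge\|\delta\|_y^2-5|\delta|^2 .
\end{equation}

We must transfer~\eqref{eq:N} to this metric. Since~\eqref{eq:taylor} holds only at short range, we need a transport map with bounded displacement. We obtain one from a proximal step~\cite{JKO} for an entropy that gains nothing once the density falls below one. Let $\Phi(t)=t\ln t-t+1$ for $t\ge1$, and $\Phi(t)=0$ for $t\le1$.

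\begin{lemma}\label{lem:jko}
Let $1\le f\le e^G$. There are a density $g$ and a gradient of a convex function, $\sT(y)=y+\delta(y)$, that pushes $f\Pi$ to $g\Pi$, such that $\psi=(\ln g)_+$ is Lipschitz and
\begin{gather*}
g\le e^G,\qquad \int(g-1)_+\le\int(f-1),\qquad 10|\delta(y)|^2\le G-\psi(\sT y)\ \text{ a.e.},\\
\int\Phi(g)+10\int|\delta|^2f\le\int\Phi(f),\qquad \int|\nabla\psi|^2g\le400\int|\delta|^2f .
\end{gather*}
\end{lemma}

\begin{proof}
Over $g\ge0$ with $\int g=\int f$, minimize $\int\Phi(g)$ plus ten times the optimal cost of transporting $f\Pi$ to $g\Pi$ with cost $|y-y'|^2$. A minimizer exists because $\Phi$ is convex and superlinear. Let $\sT$ be the Brenier map. Comparison with $g=f$ gives the fourth inequality.

Take a bounded set on which $\sT$ is bounded, and send a small fraction of its mass to $\sT'(y)$ instead of $\sT(y)$. Since $\Phi'(g)=\psi$, the first variation gives
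\[
\psi(\sT y)+10|\delta(y)|^2\le\psi(\sT'y)+10|\sT'y-y|^2\quad\text{for a.e. }y .
\]
We use two choices of $\sT'$, each of which adds a bounded density.

First take $\sT'y=y$. For $t\ge1$ we get $\sT^{-1}\{g>t\}\subset\{g>t\}$, so $\int(g-t)_+\le\int_{g>t}(f-t)$. The values $t=e^G$ and $t=1$ give the first two inequalities, and then $\psi\le G$ gives the third.

Next take $\sT'y=\sT y+a$ for a fixed vector $a$. For a.e.\ $z=\sT y$ with $g(z)>0$ we get $\psi(z)-\psi(z+a)\le20|\delta(y)||a|+10|a|^2$. Where $g(z)=0$, the left side is nonpositive. As $\delta$ is bounded, $\psi$ has a Lipschitz version, and $|\nabla\psi(\sT y)|\le20|\delta(y)|$ a.e.
\end{proof}

We use McCann's change of variables formula~\cite{McCann}. In terms of the Alexandrov derivative $\nabla\sT\succeq0$, it gives
\begin{equation}\label{eq:ma}
\ln\det\nabla\sT(y)=\ln f(y)-\ln g(\sT y)+\cH(\sT y)-\cH(y)\quad\text{a.e.}
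\end{equation}

\begin{lemma}\label{lem:expand}
Let $\ell K\le E\le KD$ and $G=E/(200K)$. Let $S\subset\mathcal R$ have $\Pi(S)\le e^{-E}$, and let $0<R\le\sqrt{G/2}$. The set $S^R=\{y+\delta:y\in S,\ \|\delta\|_y<R\}$ satisfies $\Pi(S^R)\ge\ell^{-1}e^{R\sqrt G/6}\,\Pi(S)$.
\end{lemma}

\begin{proof}
Assume $\Pi(S)>0$. Apply Lemma~\ref{lem:jko} with $f=e^G$ on $S$ and $f=1$ elsewhere. Put $m=e^G\Pi(S)$ and $u=e^{\psi/2}-1$. Then $\int u\le m$ and $\int|\nabla u|^2\le10\int\Phi(f)\le10Gm$. If $\psi(\sT y)\ge G/2$ on half of $S$, then $\int u^2\ge m/4$. In that case~\eqref{eq:N} would give $20KG\ge\frac14\ln\frac1{4m}\ge E/8$, which is false. So on at least half of $S$,
\[
a(y):=G-\psi(\sT y)\ge\max\{G/2,\ 10|\delta(y)|^2\}.
\]

For $\eta\le1/2$ the map $y\mapsto y+\eta\delta(y)$ is injective, with Jacobian at least $(\det\nabla\sT)^\eta$. By~\eqref{eq:ma} and~\eqref{eq:taylor}, on this half of $S$ the logarithm of its Jacobian with respect to $\Pi$ is at least
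\begin{align*}
\eta a+\eta\cH(y+\delta)+(1-\eta)\cH(y)-\cH(y+\eta\delta)
&\ge\eta a+\tfrac{\eta(1-\eta)}2\big(\|\delta\|_y^2-5|\delta|^2\big)\\
&\ge\tfrac\eta4\big(G+\|\delta\|_y^2\big).
\end{align*}
The quantity $G+\|\delta\|_y^2$ lies in $[G,2\kappa G]$. Hence it lies in one interval $[A,2A)$, with $A\ge G$, on a subset of measure at least $\Pi(S)/\ell$. Take $\eta=R/\sqrt{2A}$. The image of that subset lies in $S^R$, and its measure has grown by a factor of at least $e^{\eta A/4}\ge e^{R\sqrt G/6}$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $u$ be Lipschitz, with $0\le u\le1$, $u=0$ outside $\mathcal R$, and $\Pi(u>0)\le e^{-E}\le1/2$. Then $\mathcal I(u)\ge c\min\{1,E/K\}\int u^4$.
\end{lemma}

\begin{proof}
By scaling we may assume $u\le1/10$. Apply Lemma~\ref{lem:jko} with $f=1+u^2$, so that $|\delta|\le1$. We argue as in the transport proof of the HWI inequality~\cite{CE}. The function $k(a)=e^{-a}\Phi(e^a)$ is convex, and $fk'(\ln f)=u^2$. Using~\eqref{eq:ma}, \eqref{eq:taylor} and $\ln\det\nabla\sT\le\dv\delta$,
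\[
\int\Phi(g)=\int k(\ln g(\sT y))f\ge\int\Phi(f)+\int u^2\Big(\langle\nabla\cH,\delta\rangle-\dv\delta+\tfrac12\|\delta\|_y^2-\tfrac52|\delta|^2\Big).
\]
The Alexandrov divergence is at most the distributional one. The first two terms in the bracket therefore contribute at least $\int2u\langle\nabla u,\delta\rangle$. Young's inequality now gives
\[
\int\Phi(g)\ge\int\Phi(f)-2\mathcal I(u)-\int|\delta|^2f .
\]
With Lemma~\ref{lem:jko}, this yields $\int|\delta|^2f\le\frac29\mathcal I(u)$. It follows that $\int|\nabla\psi|^2\le100\,\mathcal I(u)$ and $\int\Phi(g)\ge\int\Phi(f)-3\mathcal I(u)$.

If $\mathcal I(u)\ge\frac1{100}\int u^4$, we are done. Otherwise, note that $2\Phi(t)$, $\ln^2t$ and $(t-1)^2$ agree to within $2\%$ on $[1,1.01]$. Thus $\int\psi^2\ge0.9\int u^4$. Also $(\int\psi)^2\le(\int u^2)^2\le e^{-E}\int u^4$. Applying~\eqref{eq:N} to $\psi$ gives $200K\,\mathcal I(u)\ge0.9\ln(0.9e^E)\int u^4\ge cE\int u^4$.
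\end{proof}

\subsection{Regularization over one block}

\begin{lemma}\label{lem:harnack}
Let $f\ge0$ be bounded and let $y\in\mathcal R$. If $\|\delta\|_y^2\le D$, then
\begin{equation}\label{eq:harnack}
(\sG f(y))^2\le e^{C\|\delta\|_y^2}\,P_\tau(f^2)(y+\delta).
\end{equation}
Moreover, $\sG f$ is Lipschitz and vanishes where $\lambda\ge2K$. With $F=f(y_\tau)$, and with $\Ent_y$ the entropy under the path law started from $y$,
\begin{equation}\label{eq:bismut}
\|\nabla\sG f(y)\|_{y,*}^2\le C\,\sG f(y)\,\big(\Ent_y(F)+\E_y[F\one_{O\ge K}]\big)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
We use coupling by change of measure~\cite{GW}, with a shift adapted to $H_0=H(\theta_0)$. Write $\delta=(\gamma a,a')$ and $R=\|\delta\|_y$. Let $\ddot\xi^0=-(H_0+4K)\xi^0$, with $\xi^0_0=a$ and $\dot\xi^0_0=a'$. Conservation of energy gives $|\dot\xi^0|^2+K|\xi^0|^2\le R^2$. Put $\xi_t=\zeta(\gamma t)\xi_t^0$, where $\zeta$ is a fixed smooth cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Then $|\ddot\xi+\gamma\dot\xi+H_0\xi|\le C\gamma R$.

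The path $(\theta+\xi,r+\dot\xi)$ starts from $y+\delta$ and merges with the original path by time $1/\gamma$. It solves~\eqref{eq:uld} with noise $B+\int q$, where
\[
\sqrt{2\gamma}\,q=\ddot\xi+\gamma\dot\xi+\nabla U(\theta+\xi)-\nabla U(\theta).
\]
The drift $q$ is bounded. Under the weight $Z=\exp(-\int\langle q,\rd B\rangle-\frac12\int|q|^2)$, the shifted path is therefore the diffusion started from $y+\delta$. Until $\|H(\theta_t)-H_0\|$ exceeds $2K$, we have $|q|\le C\sqrt\gamma R$, because $M|\xi|^2\le MR^2/K\le\gamma R$. On $\{\chi>0\}$, the weight $Z$ thus agrees with a stopped version in which $\int|q|^2\le CR^2$. The inequality $(\E\chi^2F)^2\le\E[ZF^2]\,\E[Z^{-1}\one_{\chi>0}]$ now gives~\eqref{eq:harnack}.

We also have $\sG f(y+\delta)=\E_y[Z\chi^2(\theta+\xi)F]$, and the shift changes $O/K$ by at most $2R$. So $\sG f$ is Lipschitz. Its derivative in a direction of unit local norm is at most
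\[
|\E_y[\chi^2FN]|+4\E_y[\chi F\one_{O\ge K}]
\]
in absolute value, where $N$ is a stochastic integral with quadratic variation at most $C$. By~\eqref{eq:dv}, the square of the first term is at most $C\,\sG f\cdot\Ent_y(\chi^2F)$. By Cauchy--Schwarz, the square of the second is at most $16\,\sG f\cdot\E_y[F\one_{O\ge K}]$.

Finally, let $m=\E_yF$ and $j(t)=t\ln(t/m)-t+m\ge(\sqrt t-\sqrt m)^2$. By convexity, and since $m\le2F+2j(F)$,
\[
\Ent_y(\chi^2F)\le\E_yj(\chi^2F)\le\E_y[j(F)+m\one_{O\ge K}]\le3\Ent_y(F)+2\E_y[F\one_{O\ge K}].\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cold}}

We may take $f\ge0$ bounded. For $t>0$, the set $S_t=\{y\in S:(\sG f(y))^2>t\}$ lies in $\mathcal R$. By~\eqref{eq:harnack}, $e^{CR^2}P_\tau(f^2)>t$ on $S_t^R$. Apply Lemma~\ref{lem:expand} to $S_t$ and integrate over $t$. This gives
\[
\|\one_S\sG f\|_2^2\le\ell\,e^{CR^2-R\sqrt G/6}\|f\|_2^2 .
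\]
Take $R$ to be a small multiple of $\sqrt G$. The factor $\ell$ is absorbed because $G\ge\ell/200$.\qed

\subsection{Proof of Proposition~\ref{prop:warm}}

Let $f_k\le e^{5\ell K}$ be the density at time $k\tau$ with respect to $\Pi$, composed with $r\mapsto-r$. This reflection conjugates $P_\tau$ to its adjoint, so $f_{k+1}=P_\tau f_k$. Put
\[
d_k=\Ent(f_k)-\Ent(f_{k+1})=\int\Ent_y(f_k(y_\tau)),\qquad p_k=\E_\PP[f_k(y_\tau)\one_{O\ge K}].
\]
We write $A\lessapprox B$ if $A\le CB$ up to a negligible additive term.

\emph{Irregular blocks dissipate entropy.} Let $\QQ$ be a path law on $[0,\tau]$ with endpoint densities $q_0$ and $q_\tau$. Apply~\eqref{eq:dv} to $\frac1{16}(W_{[0,\tau]}-32\ell^2)_++\frac12\ln q_0(y_0)+\frac12\ln q_\tau(y_\tau)$. By~\eqref{eq:fk},
\begin{equation}\label{eq:action}
\tfrac1{16}\E_\QQ(W_{[0,\tau]}-32\ell^2)_+\le\KL\QQ\PP-\tfrac12\Ent(q_0)-\tfrac12\Ent(q_\tau)+e^{-\ell^2}.
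\end{equation}
For $\QQ=f_k(y_\tau)\PP$, the right side is $d_k/2+e^{-\ell^2}$. An oscillation of size $K$ forces $W_{[0,\tau]}\ge D$, so such oscillations contribute $\lessapprox d_k$ to $p_k$.

The rest of $p_k$ is at most $\int_{\lambda\ge K}f_{k+1}$. Take $\QQ$ to be the law of the diffusion on the block starting at time $(k+1)\tau$. The right side of~\eqref{eq:action} is then $d_{k+1}/2+e^{-\ell^2}$. Since $cD/\ell^7\ge32\ell^2+1$, Lemma~\ref{lem:escape}(a) gives $\int_{\lambda\ge K}f_{k+1}\lessapprox d_{k+1}$. The same argument with $\QQ=\PP$ shows that $\Pi(\lambda\ge K)$ is negligible. In summary,
\[
p_k\lessapprox d_k+d_{k+1}.
\]

\emph{Dissipation controls the entropy.} Let $\varphi=(\sG f_k+e^{-\ell})^{1/2}$, and let $a$ be a median of $\varphi$, so that $a^2\le3$. Define
\[
u_+=(\varphi-a)_+,\qquad u_-=(a-\varphi)_+\min\{1,(2-\lambda/K)_+\}.
\]
Both functions are Lipschitz, vanish where $\lambda\ge2K$, and are positive on sets of measure at most $1/2$. Both have $\int u_\pm^2\le3$. By~\eqref{eq:bismut}, $\mathcal I(u_\pm)\lessapprox d_k+p_k$.

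For $u=u_\pm$ we use Maz'ya's truncations $u_j=\min\{1,(2^{-j}u-1)_+\}$, $j\in\mathbb Z$. They satisfy $\Pi(u_j>0)\le\min\{1/2,3\cdot4^{-j}\}$. Lemma~\ref{lem:cap} and $\ln(e+u^2)\le C\ell K$ give
\[
\mathcal I(u)=\sum_j4^j\mathcal I(u_j)\ge\frac c{\ell K}\sum_j4^j\ln(e+4^j)\,\Pi(u\ge2^{j+1})\ge\frac c{\ell K}\int u^2\ln(e+u^2).
\]
Now put $z=\sqrt{f_{k+1}}-a$. We have
\[
|z|\le u_++u_-+a\one_{\lambda\ge K}+(f_{k+1}-\sG f_k)^{1/2}+e^{-\ell/2},\qquad \int(f_{k+1}-\sG f_k)\le p_k .
\]
Hence $\int z^2\ln(e+z^2)\lessapprox\ell K(d_k+p_k)$. By~\eqref{eq:roth} and the inequality $-m\ln m\le\ell m+e^{-\ell}$,
\[
\Ent(f_{k+2})\le\Ent(f_{k+1})\lessapprox\ell\int z^2\ln(e+z^2)\lessapprox\ell^2K\big(\Ent(f_k)-\Ent(f_{k+2})\big).
\]
Up to a negligible term, the entropy thus contracts by a factor $1-c/(\ell^2K)$ every two blocks. It starts below $5\ell K$, so it is negligible after $\ell^3K$ blocks.\qed

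\section{Escape from Negative Curvature}\label{app:escape}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Write $H_0=H(\theta_0)$, $\lambda=\lambda(\theta_0)\in[K,\kappa]$, $\mu=\sqrt\lambda\ge\gamma$ and $\omega=\lambda/\ell^3$. Let $\nu\in[\mu/2,\mu]$ solve $\nu^2+\gamma\nu=\lambda$, and put $\Gamma_t=e^{\nu t}\sqrt{\gamma/\mu}$. Define $t_*$ by $\Gamma_{t_*}=\mu\omega/M$. By~\eqref{eq:par}, $\ell^3\le e^{\nu t_*}\le\Lambda^3$. Hence $2/\mu\le t_*\le\ell/\mu\le\tau$.

For the diffusion, let $O_*=\sup_{t\le t_*}\|H(\theta_t)-H_0\|$. For the scheme, let $O_*$ be the maximum of this quantity and $Mh\sup_{t\le t_*}|r_t|$.

\emph{Sensitivity to the noise.} The vector $a=\sqrt\mu B_{1/\mu}$ is standard Gaussian and independent of the process $B_t-a\sqrt\mu\min\{t,1/\mu\}$. Fix that process, and let $\Xi_t=\partial\theta_t/\partial a$. The derivative of the force in $a$ is $H(\theta_t)\Xi_t$ for the diffusion. For the scheme it is $H(\theta_{kh})\Xi_t+H'(\theta_{kh})[\theta_t-\theta_{kh}]\Xi_{kh}$. In both cases, on $\{O_*<\omega\}$ and for $t\le t_*$,
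\[
\ddot\Xi+\gamma\dot\Xi+H_0\Xi=\sqrt{2\gamma\mu}\,\one_{t\le1/\mu}\,I+\mathcal E_t,\qquad\|\mathcal E_t\|\le2\omega\sup_{u\le t}\|\Xi_u\| ,
\]
with zero initial data. Let $\Xi^0$ be the solution with $\mathcal E=0$. It is a function of $H_0$.

For $\alpha\ge-\lambda$, let $g_\alpha$ solve $\ddot g+\gamma\dot g+\alpha g=0$ with $g(0)=0$ and $\dot g(0)=1$. Then $|\dot g_\alpha(t)|\le e^{\nu t}$ and $|g_\alpha(t)|\le e^{\nu t}/\nu$. This follows from energy decay if $\alpha\ge0$, and from the explicit solution otherwise. The explicit solution also gives $\dot g_\alpha(t)\ge ce^{\nu t}$ when $\alpha\le-\lambda+\lambda/\ell$ and $t\le\ell/\mu$. So for $1/\mu\le t\le t_*$, the matrix $\dot\Xi^0_t$ is at least $c\Gamma_t$ on that part of the spectrum of $H_0$. Since $\omega t_*/\mu\le\ell^{-2}$, Duhamel's formula gives
\begin{equation}\label{eq:tangent}
\mu\|\Xi_t\|+\|\dot\Xi_t\|+\|\dot\Xi^0_t\|\le C\Gamma_t,\qquad\|\dot\Xi_t-\dot\Xi_t^0\|\le C\Gamma_t/\ell^2 .
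\end{equation}

Choose a power of two $\beta\in[\ell^2/\lambda,2\ell^2/\lambda]$, and abbreviate $\Psi^t=\Psi_\beta(\theta_t)$. The matrix $(\Psi^0)^2$ has trace one. It gives total weight at most $de^{-2\ell}$ to the eigenvalues of $H_0$ above $-\lambda+\lambda/\ell$. By~\eqref{eq:psi}, $\|\Psi^t-\Psi^0\|_F\le\beta\omega\le2/\ell$. Therefore, on $\{O_*<\omega\}$,
\begin{equation}\label{eq:trace}
\tr(\Psi^0\Psi^t\dot\Xi_t)\ge c\Gamma_t\qquad(1/\mu\le t\le t_*).
\end{equation}

\emph{Integration by parts.} Let $\chi_*=\min\{1,(2-2O_*/\omega)_+\}$. By~\eqref{eq:tangent}, $h\mu\le1$ and the choice of $t_*$, we have $|\nabla_a\chi_*|\le C$. Consider the vector field $X(a)=\chi_*\Psi^0\Psi^tr_t$. It is locally Lipschitz, and both it and its derivative are bounded by a deterministic multiple of $(1+|r_t|)\one_{O_*<\omega}$. Hence $\E\dv X=\E\langle a,X\rangle$. We compute
\[
\dv X=\chi_*\tr(\Psi^0\Psi^t\dot\Xi_t)+\chi_*\tr\big(\Psi^0\,\nabla_\theta(\Psi_\beta r)(x_t)\,\Xi_t\big)+\langle\nabla_a\chi_*,\Psi^0\Psi^tr_t\rangle .
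\]
The middle trace has absolute value at most $\beta Mw(x_t)\|\Xi_t\|\le C\beta\omega\,w(x_t)$. Also $|\Psi^tr_t|\le w(x_t)$ and $\E|\Psi^0a|^2=1$. With~\eqref{eq:trace} and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:ibp}
c\,\Gamma_t\Pr(O_*\le\omega/2)\le\big(\E[w(x_t)^2\one_{O_*<\omega}]\big)^{1/2}\qquad(1/\mu\le t\le t_*).
\end{equation}

Suppose first that $\Pr(O_*\le\omega/2)\ge1/2$. Square~\eqref{eq:ibp} and integrate over $[t_*-1/\mu,t_*]$. This gives
\[
\E[W_{[0,t_*]}\one_{O_*<\omega}]\ge c\gamma\mu\omega^2/M^2\ge cD/\ell^6 .
\]
For the scheme, $w(x_t)\le|r_t|\le\omega/(Mh)\le(\ell\Lambda)^C$ on $\{O_*<\omega\}$. Removing the event $\sup_t|r_t|>V$ therefore changes this expectation by a negligible amount.

Otherwise, $O_*>\omega/2$ with probability at least $1/2$. For the scheme, intersect this event with $\{\sup_t|r_t|\le V\}$, and recall that $MhV<\omega/2$. In both cases the Hessian moves by more than $\omega/2$ before time $t_*$, on an event of probability at least $1/3$. On that event,~\eqref{eq:osc} gives $W_{[0,t_*]}\ge\gamma\omega^2/(4M^2t_*)\ge D/(4\ell^7)$.
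\end{proof}

\section{Error of the Corrected Step}\label{app:fors}

\begin{proof}[Proof of Lemma~\ref{lem:fors}]
Let $\QQ_x$ and $\PP_x$ be the laws of~\eqref{eq:scheme} and~\eqref{eq:uld} on $[0,h]$, started from $x$. Girsanov's theorem and an integration by parts give
\[
\rd\PP_x/\rd\QQ_x=e^{\mathcal L},\qquad\mathcal L=\frac1h\int_0^hY_t\,\rd t .
\]
Let $\bar{\mathcal L}$ be the same average with $Y_t$ clipped. Without the two caps, the Poisson generating function shows that a path is accepted with probability $e^{\bar{\mathcal L}-1}\ge e^{-2}$. The caps therefore have negligible effect, and it suffices to bound $\E_{\QQ_x}|e^{\mathcal L}-e^{\bar{\mathcal L}}|$.

Let $\sigma$ be the first time at which $h^3|\dot b_t|^2\ge\ell^{-2}$. Up to time $\min\{\sigma,h\}$ we have $\int|b|^2\le\ell^{-2}$. Consequently
\[
\QQ_x(\sigma\le h)\le2\PP_x(\sigma\le h)^{1/2},\qquad \E_{\QQ_x}[e^{2\mathcal L}\one_{\sigma>h}]\le2 .
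\]
On $\{\sigma>t\}$, given the path up to time $t$, the variable $Y_t$ is Gaussian, and its variance and the absolute value of its mean are at most $\ell^{-2}$. So $\E_{\QQ_x}[(\mathcal L-\bar{\mathcal L})^2\one_{\sigma>h}]\le e^{-c\ell^2}$. Splitting according to whether $\sigma\le h$ gives
\[
\E_{\QQ_x}|e^{\mathcal L}-e^{\bar{\mathcal L}}|\le C\,\PP_x(\sigma\le h)^{1/2}+e^{-c\ell^2}.
\]
By Lemma~\ref{lem:budget} and the bound on $\mu$, the diffusion started from $\mu$ satisfies $\sup_{t\le h}|r_t|\le V$ and $W_{[0,h]}\le C\ell K$ outside a negligible event. When both hold,~\eqref{eq:err} gives $\sigma>h$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We use a gated chain~\cite{CarmonLB} whose links are rigid blocks, as in~\cite{Zhou}. It is hidden in large eigenspaces, as in~\cite{Krylov,ZhangLB}. The additional requirements here are the log-Sobolev inequality and the Frobenius bound.

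Let $m$ be a positive multiple of $3$ that is a small constant times $\sqrt{\kappa/n}$. If the constant $c$ in the theorem is small enough, then
\begin{equation}\label{eq:dim}
d\ge C_1n^3m^2\ln^4m ,
\end{equation}
with $C_1$ as large an absolute constant as we wish. In this appendix $x$ denotes a point of $\R^d$.

\subsection{The target}

On $\R^m$ let $J=I+C_2m^2\mathsf L$, where $\mathsf L$ is the Laplacian of the path graph and $C_2$ is a large constant. Its orthonormal eigenvectors $o_0,\dots,o_{m-1}$ are discrete cosines, with eigenvalues $\alpha_j=1+4C_2m^2\sin^2(\pi j/2m)$. Let $a$ and $b$ equal $3/\sqrt m$ on the first and the last third of the coordinates, respectively, and zero elsewhere. Then
\[
\langle a,o_0\rangle=\langle b,o_0\rangle=1,\quad|a|=|b|=\sqrt3,\quad|\langle b,o_j\rangle|\le\frac C{j+1},\quad\|J^{-1}-o_0o_0^\top\|\le\frac1{4C_2}.
\]

Split $\R^d$ into orthogonal subspaces $E_0,\dots,E_{m-1}$ of dimensions $d_j\ge cd/((j+1)\ln m)$. Let $A=\alpha_jI$ on $E_j$. Choose orthonormal vectors $e_{j1},\dots,e_{jn}\in E_j$. The map $o_j\mapsto e_{ji}$ identifies $\R^m$ with a subspace $\mathcal C_i$ on which $A$ acts as $J$. Let $a_i,b_i\in\mathcal C_i$ be the images of $a,b$. Write $x_{\mathcal C}$ for the projection onto $\mathcal C=\bigoplus_i\mathcal C_i$.

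Fix three smooth functions.
\begin{itemize}[nosep]
\item $\psi$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.
\item $\phi\ge0$ has a compactly supported derivative, with $0\le\phi'\le1$ and $\phi'=1$ on $[-1,2]$.
\item $\zeta$ takes values in $[0,1]$, and equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
\end{itemize}
Put $\psi_0=1$ and $\psi_i=\psi(\langle b_i,x\rangle)$. With $R=(nd)^{1/4}$ and $\beta=d/n$, define
\[
f(x)=\sum_{i=1}^n\psi_{i-1}\,\phi(\langle a_i,x\rangle),\qquad F(x)=\tfrac12\langle x,Ax\rangle-\zeta(|x|/R)f(x),\qquad U=\beta F .
\]

The terms of $f$ depend on mutually orthogonal directions. Hence $|f|\le Cn$, $|\nabla f|+\|\nabla^2f\|_F\le C\sqrt n$, and $\|\nabla^2f\|+\|\nabla^3f[e]\|_F\le C$ for unit vectors $e$. The $k$th derivative of the radial cutoff has operator norm $\mathcal O(R^{-k})$. Since $R^2=\sqrt{nd}\gg n$, the product rule gives $|\nabla(\zeta f)|\le C\sqrt n$, $\|\nabla^2(\zeta f)\|\le C$, and
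\[
\|\nabla^3(\zeta f)[e]\|_F\le C\big(1+\sqrt n/R+\sqrt{nd}/R^2+n\sqrt d/R^3\big)\le C .
\]
So \ref{A2} holds with constants $C\beta m^2$ and $C\beta$. We prove~\ref{A1} below with $\rho=c\beta/n$. The two condition numbers are then at most $Cnm^2\le\kappa$ and $Cn^2/\sqrt d\le\kappa_H$. Finally, $|\beta\zeta f|\le Cd$, $A\succeq I$ and $|\nabla U(0)|\le C\beta$ give~\ref{A3} with $\Delta=Cd\ln\kappa$.

\subsection{The log-Sobolev inequality}

Let $x^*=A^{-1}\sum_ia_i$ and $\mathsf r(x)=x_{\mathcal C}-A^{-1}\nabla f(x)$. We claim that
\begin{equation}\label{eq:res}
|\mathsf r(x)|\ge\min\{1/10,\ |x_{\mathcal C}-x^*|\}.
\end{equation}
The component of $\nabla f$ in $\mathcal C_i$ is $p_ia_i+q_ib_i$. Here $p_i=\psi_{i-1}\phi'(\langle a_i,x\rangle)\in[0,1]$, and $q_i\in[0,C]$ vanishes when $\langle b_i,x\rangle\ge1/2$. Suppose that $|\mathsf r|<1/10$. For large $C_2$, both $\langle a_i,x\rangle$ and $\langle b_i,x\rangle$ are then within $1/5$ of $p_i+q_i$. We must have $p_i+q_i\le1$, since a larger value would force $q_i=0$. Hence $p_i=\psi_{i-1}$. By induction on $i$, we get $p_i=1$, $q_i=0$ and $\psi_i=1$. So $\mathsf r=x_{\mathcal C}-x^*$, which proves~\eqref{eq:res}.

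Cover $\R^d$ by
\[
\Omega_1=\{|x|<R,\ |x_{\mathcal C}-x^*|<\tfrac1{10}\},\quad\Omega_2=\{|x|<R,\ |x_{\mathcal C}-x^*|>\tfrac1{20}\},\quad\Omega_3=\{|x|>R/2\}.
\]
Take smooth functions $\eta_i$, supported in $\Omega_i$, with $\sum_i\eta_i^2=1$ and $|\nabla\eta_i|\le C$. On $\Omega_1$, all the numbers $\langle a_i,x\rangle$ and $\langle b_i,x\rangle$ lie in $(0.8,1.2)$. There $p^*$ is a constant multiple of $\mathcal N(x^*,(\beta A)^{-1})$.

In what follows, integrals are with respect to $p^*$. For any vector field $X$, expanding $\int|\nabla u-uX|^2\ge0$ gives
\begin{equation}\label{eq:hardy}
\int|\nabla u|^2\ge\int u^2\big(\beta\langle\nabla F,X\rangle-\dv X-|X|^2\big).
\end{equation}
On $\Omega_2$ take $X=\beta\mathsf r/2$. The bracket is at least $|X|^2-C\beta nm\ge c\beta^2$, by~\eqref{eq:res} and~\eqref{eq:dim}. On $\Omega_3$ take $X=\beta x/4$. The bracket is at least $\beta^2(\frac3{16}|x|^2-C\sqrt n|x|-\frac n4)\ge c\beta^2$. Choosing $u=\eta_2$ and $u=\eta_3$ shows that $p^*(\Omega_1)\ge0.9$.

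The log-density of $p^*$ with respect to $\mathcal N(0,(\beta A)^{-1})$ is bounded by $C\beta n$ and is $C\beta\sqrt n$-Lipschitz. Apply the Gaussian log-Sobolev inequality to $u$ times the square root of this density. The result is
\[
\Ent(u^2)\le\frac4\beta\int|\nabla u|^2+C\beta n\int u^2 .
\]
Given $u$, choose a constant $u_0$ such that $\eta_1(u-u_0)$ has mean zero under $\mathcal N(x^*,(\beta A)^{-1})$. Put $u_i=\eta_i(u-u_0)$. For each $i$,
\[
\int u_i^2\le\frac C\beta\int|\nabla u_i|^2,\qquad\Ent(u_i^2)\le\frac{Cn}\beta\int|\nabla u_i|^2 .
\]
For $i=2,3$ this follows from the previous two displays. For $i=1$ it follows from the Gaussian Poincar\'e and log-Sobolev inequalities, since the constant multiple above is at least $0.9$.

We have $\sum_i\int|\nabla u_i|^2\le\int|\nabla u|^2+C\sum_i\int u_i^2$, and the last term can be absorbed because $\beta$ is large. Subadditivity of entropy and~\eqref{eq:roth} give $\Ent(u^2)\le(Cn/\beta)\int|\nabla u|^2$, which is~\ref{A1}.

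\subsection{The query bound}

Let $Q=nm/3$. Run an algorithm with fewer than $Q$ queries on a uniformly random rotation of $U$, and count its output as one more query. Reveal the rotation only on the span of the queries and answers so far. Conditionally on what has been revealed, it is uniform on the orthogonal complement. The new component of a query therefore points, in the unrotated frame, in a uniform direction orthogonal to the revealed subspace. We can generate that direction by projecting a fresh Gaussian vector $g_t$. In the unrotated frame, the queries $x_0,\dots,x_{Q-1}$ thus satisfy
\[
x_t\in\mathrm{span}\{g_0,\dots,g_t,\nabla F(x_0),\dots,\nabla F(x_{t-1})\}.
\]

Let $\mathcal Z_j$ be the span of the projections of $g_0,\dots,g_{Q-1}$ onto $E_j$. It is a uniformly random $Q$-dimensional subspace of $E_j$, and $\mathcal Z=\bigoplus_j\mathcal Z_j$ is invariant under $A$. By~\eqref{eq:dim}, $d_j/Q$ is large. Standard bounds on the singular values of Gaussian matrices show that, with probability at least $0.9$, the following hold for all $i$ and $j$:
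\begin{itemize}[nosep]
\item the angle between $\mathcal Z_j$ and $\mathcal C\cap E_j$ has cosine at most $1/2$;
\item the projection of $e_{ji}$ onto $\mathcal Z_j$ has squared norm at most $CQ/d_j$.
\end{itemize}
Work on this event. If $x=y+z$ with $y\in\mathcal C$ and $z\in\mathcal Z$, then $|z|\le2|x|$. If also $|x|\le2R$, then by~\eqref{eq:dim},
\begin{equation}\label{eq:overlap}
\langle b_i,z\rangle^2\le CR^2\sum_j\frac Q{(j+1)^2d_j}\le\frac{Cn^{3/2}m\ln^2m}{\sqrt d}<\frac1{16}.
\end{equation}

For $t=(k-1)m/3+j$ with $0\le j<m/3$, let $\mathcal V_t$ be the span of $\mathcal C_1,\dots,\mathcal C_{k-1}$ and the first $m/3+j$ coordinates of $\mathcal C_k$. We show by induction that $x_t\in\mathcal V_t+\mathcal Z$. Since $J$ is tridiagonal, $Ax_t\in\mathcal V_{t+1}+\mathcal Z$. If $|x_t|>2R$, this is all of $\nabla F(x_t)$. Otherwise, $\mathcal V_t$ is orthogonal to $b_i$ for $i\ge k$, so~\eqref{eq:overlap} gives $\langle b_i,x_t\rangle<1/4$ for these $i$. Then $\nabla f(x_t)\in\mathcal V_t$, and the cutoff contributes only a multiple of $x_t$. In both cases $\nabla F(x_t)\in\mathcal V_{t+1}+\mathcal Z$, which completes the induction.

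It follows that the output has $|x|>2R$ or $\langle b_n,x\rangle<1/4$, so it lies outside $\Omega_1$. For some rotation, the total variation error is therefore at least $0.8$. Since $Q\ge c\sqrt{\kappa n}$, this proves the first claim of Theorem~\ref{thm:lower}.

\subsection{A stationary point at the origin}

Add a variable $z\in\R^d$, which doubles the dimension. Add $|z|^2/(2n)$ to $F$, and replace $\psi_0=1$ by $\psi_0=\psi(|z|/n)$. Now $f$ vanishes near the origin, so $U(0)=0$ and $\nabla U(0)=0$. The Frobenius constant becomes $C\beta(1+\sqrt d/n^2)$. The second condition number becomes $C(1+n^2/\sqrt d)$, which is admissible when $\kappa_H\ge C$.

Intersect $\Omega_1,\Omega_2,\Omega_3$ with $\{|z|>0.6n\}$, where $\psi_0=1$, and add the region $\Omega_4=\{|z|<0.8n\}$. On $\Omega_4$ use $X=(0,-\beta z/(4n))$ in~\eqref{eq:hardy}. Since $\zeta\phi\psi'\ge0$, the bracket is at least $\beta^2(\frac14-\frac5{16}|z|^2/n^2)\ge\beta^2/20$. In the Gaussian inequalities, derivatives in $z$ carry the constant $n/\beta$ in place of $1/\beta$. This is harmless, because $|\nabla_zf|\le C/n$ and $n/\beta$ is small. So~\ref{A1} still holds with $\rho=c\beta/n$, and~\ref{A3} still holds with $\Delta=Cd\ln\kappa$. The query argument is unchanged when only $x$ is rotated.\qed

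\end{document}
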